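# Structured Nuclear Norm Matrix Completion Without Complete Columns: Exact Recovery of Wide Matrices and Linear Systems From Gaussian Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nuclear norm minimization often fails for structured matrices whose missing entries form a fixed pattern. A block scaling is known to repair it when fully observed columns span the column space of the solution. We show that a suitable scaling can be computed even when no column is fully observed.

The first result concerns an arbitrary affine structure on $L\times K$ matrices and a solution whose columns are independent centered Gaussian vectors with a common singular covariance. We introduce an integer margin, at most $K$, which must be positive for the minimal rank completion to be unique. If the column space determines the completion and the margin exceeds a constant times $L^3\log(LK)$, then the scaled nuclear norm is exact with high probability. For a sufficiently small scaling parameter $\varepsilon$, the scaling is found by $O(K^2\log(1/\varepsilon))$ weighted least squares steps.

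The second result concerns a linear system with $m$ inputs and one output, observed along a stationary Gaussian trajectory of length $T$ with rational spectrum. With high probability, any fixed set of $mT+C\log^4T$ samples suffices to compute the system to arbitrary accuracy. Here $C$ is cubic in the degree, the number of variables, and the inverse stability margin. The term $mT$ is optimal. If the missing samples are determined once the system is known, a scaled Hankel nuclear norm returns them exactly.

**Keywords:** exact recovery | matrix completion | missing data | nuclear norm | structured matrices | system identification

## 1 | Introduction

Rank minimization is the natural way to fill in a low-rank matrix, and the nuclear norm is its usual convex substitute. The two agree for incoherent matrices sampled at random [1–3] and, under stronger incoherence, for patterns with a large spectral gap [4]. These guarantees do not cover the fixed patterns and linear constraints that occur in systems theory.

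Usevich, Gillard, Dreesen, and Markovsky [5] obtained a guarantee for every affine structure. They proved that multiplying the incomplete columns by a small number makes the nuclear norm exact, provided that the solution is unique and that the complete columns span its column space. The last condition means that the model is visible in the data, and rank minimization then reduces to a linear system [5, Lemma 5.3]. The problem becomes nonlinear when the missing values are spread over all columns, so that the model and the missing values have to be found together.

We treat this case for wide matrices generated by Gaussian data. The number of complete columns is replaced by a *margin*, which counts the linear relations among the data that test the column space. Uniqueness requires a margin of at least one. Theorem 3.2 shows that, for a unique solution, a margin of order $L^3\log(LK)$ suffices to compute a scaling that makes the nuclear norm exact. The structure is arbitrary, and there is no incoherence assumption. Condition numbers affect the amount of computation only through their logarithms, and they do not affect the amount of data.

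Our main application is exact identification with missing inputs and outputs. Consider a single-output system with $m$ inputs and $q=m+1$ variables. Suppose that its trajectory is Gaussian white noise passed through a filter of degree $n$, with poles of modulus at most $\rho<1$. Theorem 3.5 shows that **every fixed set** of

$$
mT+C\Big(\frac{qn}{1-\rho}\Big)^3\log^4\frac T\delta
$$

samples allows the system to be computed to any accuracy, with probability at least $1-2\delta$. Here $C$ is an absolute constant. Since the inputs alone have $mT$ degrees of freedom, this meets the counting bound up to an additive term. A long record of a single-input single-output system may therefore lose almost half of its samples, in any positions chosen independently of the data.

Section 2 defines the problem and the margin. Section 3 describes the scaling and states the results. Section 4 gives a roadmap, and Section 5 proves the result for general structures. Section 6 treats linear systems, and Section 7 concludes.

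## 2 | Affine Structured Matrix Completion

### 2.1 | Structured Matrices and Rank Minimization

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. After the known parameters are absorbed into $S_0$, an affine structure has the form

$$
\mathcal S(p)=S_0+\sum_{i=1}^sp_iS_i\in\mathbb R^{L\times K},\qquad \mathcal L=\operatorname{span}\{S_1,\dots,S_s\}.
$$

We take $S_1,\dots,S_s$ orthonormal and call the matrices $\mathcal S(p)$ *completions*. The problem is

$$
\min_p\ \operatorname{rank}\mathcal S(p).\tag{RMIN}
$$

**Example 2.1** (running example, block-Hankel matrices). For $w(1),\dots,w(T)\in\mathbb R^q$, let $\mathcal H_D(w)$ be the matrix whose columns are the windows $(w(t+1),\dots,w(t+D))$, $0\le t\le T-D$. If $w$ is known on $\Omega\subset\{1,\dots,q\}\times\{1,\dots,T\}$, then $\mathcal L$ consists of the matrices $\mathcal H_D(e)$ with $e=0$ on $\Omega$.

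### 2.2 | The Margin of a Column Space

For a subspace $\mathcal U\subset\mathbb R^L$, let $\mathcal U^K$ be the space of matrices with all columns in $\mathcal U$, and put

$$
\mathcal R=(\mathcal L+\mathcal U^K)^\perp .
$$

A completion in $\mathcal U^K$ exists if and only if $\langle M,S_0\rangle=0$ for all $M\in\mathcal R$. Thus $\mathcal R$ is the space of relations that $\mathcal U$ imposes on the data.

**Definition 2.2.** The *margin* of a proper subspace $\mathcal U$ is

$$
\nu(\mathcal U)=\min_{h\notin\mathcal U}\Big[\dim\big(\mathcal L+(\mathcal U+\mathbb Rh)^K\big)-\dim\big(\mathcal L+\mathcal U^K\big)\Big].
$$

This is the least number of relations lost when one direction is added to $\mathcal U$. The expression in brackets equals the rank of the map

$$
\mathcal R\to\mathbb R^K,\qquad M\mapsto M^{\mathsf T}h.\tag{1}
$$

In particular, $\nu(\mathcal U)\le K$.

## 3 | Block Scaling for Nuclear Norm Completion

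### 3.1 | Block Scaling in a Computed Basis

Given an orthogonal projector $\widehat\Pi$ on $\mathbb R^L$, we solve

$$
\min_p\ \|W_\varepsilon\mathcal S(p)\|_*,\qquad W_\varepsilon=(I-\widehat\Pi)+\varepsilon\widehat\Pi.\tag{NNMIN-$\varepsilon$}
$$

This is the two-block scaling of [5], applied to the rows and in a basis that must be found. We obtain the basis from the following iteration. Fix $\delta\in(0,1/2)$ and set

$$
\mu=\lceil c_0L^2\log(LK/\delta)\rceil,\qquad \nu_0=50L\mu,\tag{2}
$$

where $c_0$ is a sufficiently large absolute constant.

**Algorithm 3.1.** Let $0<\sigma\le(2L)^{-1/2}$. Draw a standard Gaussian $L\times K$ matrix $G_2$, independent of the data and the same for all $\sigma$. Put $\mathcal S_\sigma(p)=\mathcal S(p)+\sigma G_2$. Starting from $\Theta=I$, repeat:

1. Put $R=\Theta^{1/2}$. Let $Z$ be the matrix of least Frobenius norm of the form $R\mathcal S_\sigma(p)$. Compute an orthonormal basis $B_1,\dots,B_s$ of $R\mathcal L$, and put $E=KI-\sum_iB_iB_i^{\mathsf T}$.
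2. Put $\Delta=E-ZZ^{\mathsf T}-\mu\Theta(I+\Theta)^{-1}$. If $\|\Delta\|_F\le\mu$, return $\widehat\Sigma=\Theta^{-1}$.
3. Replace $\Theta$ by $\Theta+\eta R(\Delta-\tau I)R$, where
$$
\tau=\frac{\max(\operatorname{tr}\Delta,0)}{2L},\qquad \eta=\frac1{2(K+\mu+\|Z\|_F^2)}.
$$

Each step consists of standard linear algebra of polynomial size, which we assume is done in exact arithmetic. The added noise serves only to compute the scaling. Problem (NNMIN-$\varepsilon$) uses the original data.

#### 3.1.1 | Related Work

Algorithm 3.1 decreases a penalized Gaussian negative log-likelihood. The use of this likelihood for incomplete data is classical [6]. Xin and Wipf [7] applied it to general affine rank minimization, observed recovery near the counting bound, and analyzed special cases. The log-det heuristic and reweighted least squares [8, 9] are close relatives. The identity for the expected gradient in Section 4.3 is standard for linear covariance models; see [10, 11] for their likelihood theory. Our contribution is a global convergence analysis that holds for every structure and remains uniform as the covariance becomes singular.

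Algebraic conditions for unique completion from a fixed pattern appear in [12, 13], but they do not supply an efficient recovery method. For linear systems with missing data, the exact methods of [14, 15] use fully observed submatrices of the Hankel matrix. Likelihood methods [16], local optimization [17], and nuclear norm minimization [18] accept general patterns. We know of no earlier global guarantee for them near the counting bound.

### 3.2 | Assumptions and the Main Result

The space $\mathcal L$ is fixed, and the data describe the affine set $X+\mathcal L$.

**Assumption 3.1.** The columns of $X$ are independent $\mathcal N(0,\Sigma)$ vectors. The unknown covariance has range $\mathcal U$ and rank $r$, with $1\le r<L$, and $\operatorname{tr}\Sigma\le1/2$.

**Assumption 3.2.** The column space determines the completion, that is, $\mathcal L\cap\mathcal U^K=\{0\}$.

**Assumption 3.3.** The margin satisfies $\nu(\mathcal U)\ge\nu_0$.

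The trace bound only fixes the unit of measurement. Three numbers in $[0,1]$ describe the conditioning:

- $\lambda$ is the smallest positive eigenvalue of $\Sigma$.
- $\gamma$ is the minimum, over unit vectors $h\perp\mathcal U$, of the $\nu_0$-th largest singular value of (1). It is positive by Assumption 3.3 and compactness.
- $\beta$ is the largest number in $[0,1]$ such that
$$
\|QYQ'\|_F\ge\beta\|Y\|_F\quad\text{for all }Y\in\mathcal L,\tag{3}
$$
where $Q$ and $Q'$ project onto the left and right nullspaces of $X$.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, the following holds with probability at least $1-\delta$. The matrix $X$ is the unique solution of (RMIN), and*

$$
\varepsilon_0=\tfrac15\,\beta\gamma\sqrt{\lambda/L}>0 .
$$

*For every $\varepsilon\in(0,\varepsilon_0)$, Algorithm 3.1 with $\sigma=\varepsilon^3$ stops after $O(K^2\log(1/\varepsilon))$ steps. If $\widehat\Pi$ is the spectral projector of $\widehat\Sigma$ for the eigenvalues above $\sigma$, then $X$ is the unique completion that solves (NNMIN-$\varepsilon$).*

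The implied constant is absolute, and the method does not use $r$.

### 3.3 | Discussion on the Assumptions

Assumptions 3.2 and 3.3 are a quantitative form of uniqueness.

**Lemma 3.3.** *Let $X$ be any matrix with column space $\mathcal U$, where $1\le\dim\mathcal U<L$. If $X$ is the unique solution of (RMIN), then Assumption 3.2 holds and $\nu(\mathcal U)\ge1$.*

*Proof.* Adding an element of $\mathcal L\cap\mathcal U^K$ to $X$ does not increase its rank, which gives Assumption 3.2.

If $\nu(\mathcal U)=0$, then some $\mathcal V=\mathcal U+\mathbb Rh$ with $h\notin\mathcal U$ satisfies $\mathcal V^K=(\mathcal L\cap\mathcal V^K)+\mathcal U^K$. This equality persists when $\mathcal U$ is replaced by a nearby hyperplane $\mathcal U'\ne\mathcal U$ of $\mathcal V$. Hence there is a second completion, with columns in $\mathcal U'$. □

**Example 3.4.** The margin is easy to describe in three cases.

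- It is at least the number of fully observed columns.
- For $r=L-1$, Assumption 3.2 gives $\nu(\mathcal U)=K-s$. Assumption 3.3 then says that the number $LK-s$ of known quantities is at least $rK+\nu_0$, whatever the structure.
- If an unstructured matrix has column $j$ observed on the rows $I_j$, then $\nu(\mathcal U)=\min_{h\notin\mathcal U}\#\{j:h|_{I_j}\notin\mathcal U|_{I_j}\}$.

Assumption 3.3 forces $K\ge\nu_0$, so the theorem concerns wide matrices. It does not contain the theorem of [5], which needs no randomness and only enough complete columns to span $\mathcal U$.

### 3.4 | The Case of Hankel Matrices

The columns of a Hankel matrix are dependent, so this case needs its own statement. Let $z$ be the delay operator, and consider the stationary process

$$
w=d(z)^{-1}N(z)v,\qquad d(z)=\prod_{j=1}^n(1-\xi_jz),\qquad|\xi_j|\le\rho<1.\tag{4}
$$

Here $v$ is standard Gaussian white noise, $d$ is real, and $N$ is a real polynomial matrix with $q$ rows and degree at most $n$, where $n\ge1$. We normalize so that $\mathbb E\|w(t)\|^2\le1/4$.

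Let $N$ have rank $m$ over $\mathbb R(z)$, with $1\le m<q$, and order the variables so that its first $m$ rows are independent. These variables are the *inputs*, and the others are the *outputs*. The support $\mathcal B_D\subset\mathbb R^{qD}$ of $(w(1),\dots,w(D))$ is the space of length-$D$ trajectories of the system with image representation $N$.

This model includes every stable system driven by white or rationally colored Gaussian input. With $d=1$, it also includes every controllable system, stable or not, driven through an image representation [19].

Put

$$
k=\Big\lceil\frac{\log(12nqT/\delta)}{1-\rho}\Big\rceil,\qquad \ell=nk,\qquad L=q(\ell+1),\qquad K=T+\ell,
$$

and define $\mu$ and $\nu_0$ by (2). When $d=1$, one may take $k=1$. For an output $c$, let $\Omega_c$ be the set of observed samples that belong to an input or to $c$.

**Theorem 3.5.** *Let $w$ be as above, let $mn<D\le L$, and let $\Omega$ be any fixed pattern such that*

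$$
|\Omega_c|\ge mT+mn+\nu_0\quad\text{for every output }c.\tag{5}
$$

*There is $\sigma_1>0$, depending only on $N,d,\ell,D$, such that the following holds with probability at least $1-2\delta$.*

*(a) For every $0<\sigma<\sigma_0=4^{-T}\sigma_1$, a projector $\widehat\Pi$ is obtained from the observed samples by $O(T^2\log(1/\sigma))$ steps of Algorithm 3.1, as described in Section 6. It satisfies*

$$
\|\widehat\Pi-\Pi\|\le\sigma/\sqrt{\sigma_0},
$$

*where $\Pi$ is the projector onto $\mathcal B_D$.*

*(b) Suppose also that the structure of Example 2.1 satisfies Assumption 3.2 with $\mathcal U=\mathcal B_D$. Then, for all sufficiently small $\varepsilon$ and $\sigma=\varepsilon^3$, the matrix $\mathcal H_D(w)$ is the unique solution of (NNMIN-$\varepsilon$). The same holds for the mosaic matrix $[\mathcal H_D(w)\ \ \mathcal H_D(w_{\rm s})]$, where $w_{\rm s}$ is any further partly known trajectory, if that structure satisfies Assumption 3.2.*

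For one output, $\Omega_c=\Omega$, so (5) involves only the total number of samples. It follows from the bound displayed in Section 1. The term $mT$ cannot be reduced, because the $mT$ samples of a white input say nothing about the system. For several outputs, (5) is a sufficient condition that we do not claim is sharp.

The mosaic statement gives data-driven simulation, as in [5, Section 6.4], from a record that is itself incomplete. For example, erase each sample of a single-input single-output record independently with probability $0.4$. A window of length $n+1$ is complete with probability $0.6^{2n+2}$, so complete windows require $T$ exponential in $n$. In contrast, (5) holds with high probability once $T$ exceeds a polynomial in $n/(1-\rho)$.

## 4 | Roadmap for the Proof

### 4.1 | Nuclear Norm Minimization: An Optimality Condition

An accurate estimate of the column space is enough for exact recovery.

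**Lemma 4.1.** *Let $X$ be a completion with $L$ rows that satisfies (3), and let $\Pi$ project onto its column space. If $0<\varepsilon<\beta/(5\sqrt L)$ and $\|\widehat\Pi-\Pi\|\le\varepsilon^2$, then $X$ is the unique solution of (NNMIN-$\varepsilon$).*

*Proof.* Write $W=W_\varepsilon$ and $W_0=Q+\varepsilon\Pi$. Then $\|W\|\le1$ and $\|W-W_0\|\le\varepsilon^2$. Let $\Pi_W$ project onto the column space of $WX$.

A unit vector $u$ in the column space of $X$ satisfies $\|u-Wu/\varepsilon\|\le\varepsilon$. The two column spaces have equal dimension, so $\|\Pi_W-\Pi\|\le\varepsilon$. Since $\Pi W_0=\varepsilon\Pi$ and $QW_0=Q$, it follows that

$$
\|\Pi_WW\|\le3\varepsilon,\qquad\|(I-\Pi_W)W-Q\|\le2\varepsilon .
$$

Let $B$ be the polar factor from the compact SVD of $WX$. The right nullspaces of $WX$ and $X$ agree. For $Y\in\mathcal L$, the subdifferential formula for the nuclear norm [20] gives

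$$
\begin{aligned}
\|W(X+Y)\|_*-\|WX\|_*&\ge\langle B,\Pi_WWY\rangle+\|(I-\Pi_W)WYQ'\|_*\\
&\ge(\beta-2\varepsilon-3\varepsilon\sqrt L)\|Y\|_F .
\end{aligned}
$$

This is positive for $Y\ne0$. □

### 4.2 | The Computed Covariance

The next proposition is the core of the paper. It makes no assumption on $\mathcal L$. Write $\Sigma_\sigma=\Sigma+\sigma^2I$.

**Proposition 4.2.** *Let $X$ have independent $\mathcal N(0,\Sigma)$ columns, with $\operatorname{tr}\Sigma\le1/2$, and let $\mu\le K$. With probability at least $1-\delta$, for all $0<\sigma\le(2L)^{-1/2}$, Algorithm 3.1 stops after $O(K^2\log(1/\sigma))$ steps, and:*

1. *$\Sigma_\sigma\preceq3L\,\widehat\Sigma$;*
2. *$\langle M,\widehat\Sigma M\rangle\le2\langle M,\Sigma_\sigma M\rangle$ for all $M$ in a subspace of $\mathcal L^\perp$ of codimension at most $48L\mu$.*

Both bounds are multiplicative. This is why a fixed amount of data yields arbitrary accuracy as $\sigma\to0$.

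### 4.3 | Sketch of the Proof

Let $P$ be the orthogonal projector of $\mathbb R^{L\times K}$ onto $(R\mathcal L)^\perp$. For an $L\times L$ matrix $C$, let $\overline C$ denote the map $Y\mapsto CY$. The quantities in the algorithm satisfy

$$
Z=P\big(R(X+\sigma G_2)\big),\qquad\langle E,C\rangle=\operatorname{tr}(P\overline C),\qquad0\preceq E\preceq KI.\tag{6}
$$

Take $C=R\Sigma_\sigma R$, and let $\kappa_i$ be the eigenvalues of $P\overline CP$ on the range of $P$. They all equal one when $\Theta^{-1}=\Sigma_\sigma$. For fixed $\Theta$, we have

$$
\mathbb E\,\langle I-C,\,E-ZZ^{\mathsf T}\rangle=\sum_i(1-\kappa_i)^2 .
$$

The proof has four stages.

1. A one-sided form of this identity holds simultaneously for all $\Theta$ with $\operatorname{tr}C\le3L$. Its error does not depend on the conditioning of $\Theta$.
2. The terms containing $\mu$ and $\tau$ keep the iterates in that region, although the algorithm cannot evaluate $\operatorname{tr}C$.
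3. A descent argument bounds the number of steps. At termination, few $\kappa_i$ are below $1/2$, which gives Proposition 4.2.
4. The margin forces $\widehat\Sigma$ to be of order $\sigma^2$ on $\mathcal U^\perp$, and Lemma 4.1 applies.

## 5 | Proof of the Main Result

### 5.1 | An Inequality Valid for All Scalings

Write $X=\Sigma^{1/2}G_1$, and stack $G_1$ and $G_2$ into a standard Gaussian matrix $G\in\mathbb R^{2L\times K}$.

Call a pair $(P,F)$ *admissible* if $P$ projects onto $(R\mathcal L)^\perp$ for some invertible $R$, and $F\in\mathbb R^{L\times2L}$ has $\|F\|_F^2\le3L$. For such a pair, put $C=FF^{\mathsf T}$ and $Z=P(FG)$, and define

$$
\psi=\operatorname{tr}\big(P\,\overline{(I-C)}\big)-\langle Z,(I-C)Z\rangle,\qquad J=\sum_i\max(1-\kappa_i,0)^2,
$$

with $\kappa_i$ as in Section 4.3.

**Lemma 5.1.** *If $\mu\le K$, then with probability at least $1-\delta$ we have $\|G\|\le3\sqrt K$ and*

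$$
\psi\ge J/2-L\mu\quad\text{for all admissible pairs.}\tag{7}
$$

*Proof.* First fix a pair. The Gaussian vector $Z$ has covariance $P\overline CP$. Hence, for independent standard normal variables $g_i$,

$$
\psi\overset{d}{=}\sum_i(1-\kappa_i)(1-\kappa_ig_i^2),\qquad0\le\kappa_i\le3L .
$$

Put $\alpha=1/(6L)$. For a single term,

$$
\Lambda(\kappa):=\log\mathbb E\,e^{-\alpha(1-\kappa)(1-\kappa g^2)}=-\alpha(1-\kappa)-\tfrac12\log\big(1-2\alpha\kappa(1-\kappa)\big).
$$

For $\kappa\le1$, we use $-\log(1-y)\le y+y^2$, valid for $|y|\le1/2$. It gives

$$
\Lambda(\kappa)\le(-\alpha+2\alpha^2)(1-\kappa)^2\le-\tfrac\alpha2(1-\kappa)^2 .
$$

For $\kappa>1$, put $x=\alpha(\kappa-1)\le1/2$. Then $e^{2x}\le1+2x+4x^2\le1+2\kappa x$, so $\Lambda(\kappa)\le0$.

Thus $\mathbb E\,e^{-\alpha(\psi-J/2)}\le1$, and Markov's inequality yields

$$
\mathbb P(\psi<J/2-6Lt)\le e^{-t}.\tag{8}
$$

To pass to all pairs, we cover the set of projectors directly. We use Warren's theorem in the form given in [21]: $a\ge b$ real polynomials of degree at most $e$ in $b$ variables take at most $(8\mathrm e\,ea/b)^b$ sign patterns in $\{-1,0,1\}^a$, where $\mathrm e$ is Euler's number.

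The case $s=0$ has only one projector. Otherwise, let $A$ have columns $\operatorname{vec}(RS_i)$, so that $P=I-A(A^{\mathsf T}A)^{-1}A^{\mathsf T}$. Each entry of $P$ is a ratio of polynomials of degree at most $2LK$ in the $L^2$ entries of $R$. The common denominator $\det(A^{\mathsf T}A)$ is positive.

Compare each entry with each multiple of $\zeta\in(0,1)$ in $[-1,1]$. This gives at most $3(LK)^2/\zeta$ polynomials, and projectors with the same sign pattern differ entrywise by at most $\zeta$. Choose one projector for each pattern, and take an ordinary $\zeta$-net of the ball containing $F$. We obtain an entrywise $\zeta$-net of admissible pairs, of cardinality

$$
\exp\big(O(L^2\log(LK/\zeta))\big).
$$

By the standard Gaussian norm bound, with probability at least $1-\delta/2$,

$$
\|G\|\le\sqrt K+\sqrt{2L}+\sqrt{2\log(2/\delta)}\le3\sqrt K .
$$

On this event, $\psi-J/2$ has Lipschitz constant at most $(LK)^c$ in the entries of an admissible pair, for an absolute constant $c$. Indeed, $\psi$ is built from a fixed number of products of matrices of polynomially bounded norm. Also, $J$ is the squared Frobenius norm of the positive part of $P-P\overline CP$, and taking the positive part is $1$-Lipschitz in that norm.

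Take $\zeta=(LK)^{-c}$, and apply (8) on the net with $t=O(L^2\log(LK))+\log(2/\delta)$. Then $\psi\ge J/2-6Lt-1$ for all pairs, outside a further event of probability $\delta/2$. This implies (7) for large enough $c_0$. □

### 5.2 | Analysis of the Iteration

*Proof of Proposition 4.2.* Work on the event of Lemma 5.1, which does not involve $\sigma$. For an iterate $\Theta$, put

$$
F=R\,[\Sigma^{1/2}\ \ \sigma I],\qquad C=FF^{\mathsf T}=R\Sigma_\sigma R,\qquad V=\Theta(I+\Theta)^{-1}.
$$

By (6), the matrix $Z$ in the algorithm is $P(FG)$, and

$$
\psi=\langle I-C,\ \Delta+\mu V\rangle.\tag{9}
$$

Since $0\preceq V\preceq I$ and $0\le\tau\le K/2$, the step size satisfies

$$
\eta\|\Delta-\tau I\|\le\tfrac12,\qquad\eta K\le\tfrac12,\qquad\eta(\mu+\tau)\le1.\tag{10}
$$

In particular, all iterates are positive definite.

*Step 1: every iterate has $\operatorname{tr}C\le3L$.* Initially, $\operatorname{tr}C=\operatorname{tr}\Sigma_\sigma\le1$. Suppose that the bound holds at the current iterate. Then $(P,F)$ is admissible, so $\psi\ge-L\mu$. Moreover,

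$$
\operatorname{tr}\Delta\le2L\tau,\qquad\operatorname{tr}V\le L,\qquad\langle C,V\rangle=\operatorname{tr}C-\operatorname{tr}(\Sigma_\sigma V)\ge\operatorname{tr}C-1 .
$$

Substituting these bounds into (9) gives

$$
\begin{aligned}
\langle C,\Delta-\tau I\rangle&=\operatorname{tr}\Delta+\mu\operatorname{tr}V-\mu\langle C,V\rangle-\psi-\tau\operatorname{tr}C\\
&\le2L\tau+(2L+1)\mu-(\mu+\tau)\operatorname{tr}C\\
&\le(\mu+\tau)(3L-\operatorname{tr}C).
\end{aligned}
$$

The quantity $\operatorname{tr}C=\operatorname{tr}(\Theta\Sigma_\sigma)$ is linear in $\Theta$, so its next value is exactly $\operatorname{tr}C+\eta\langle C,\Delta-\tau I\rangle$. By (10), this is at most $3L$.

It follows that $C\preceq3LI$, which proves assertion 1. It also follows that

$$
\Theta\preceq3L\sigma^{-2}I,\qquad\|Z\|_F^2\le27LK,\qquad\eta\ge\frac1{58LK}.\tag{11}
$$

*Step 2: the number of steps.* Let $\Gamma(\Theta)$ be the Gram matrix with entries $\langle S_i,\Theta S_j\rangle$, and define

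$$
\Phi(\Theta)=\min_p\langle\mathcal S_\sigma(p),\Theta\mathcal S_\sigma(p)\rangle+\log\det\Gamma(\Theta)-K\log\det\Theta+\mu\log\det(I+\Theta).
$$

The first three terms form the likelihood objective of [7].

Write $\Delta'=\Delta-\tau I$. The first, second, and fourth terms of $\Phi$ are concave. In one step they therefore increase by at most

$$
\eta\langle ZZ^{\mathsf T},\Delta'\rangle,\qquad\eta\langle KI-E,\Delta'\rangle,\qquad\eta\mu\langle V,\Delta'\rangle,
$$

respectively. By (10), the third term changes by

$$
-K\log\det(I+\eta\Delta')\le-K\eta\operatorname{tr}\Delta'+K\eta^2\|\Delta'\|_F^2 .
$$

Hence $\Phi$ changes by at most $-\eta\langle\Delta,\Delta'\rangle+\frac\eta2\|\Delta'\|_F^2$.

Either $\tau=0$ or $\operatorname{tr}\Delta'=L\tau$. In both cases,

$$
\langle\Delta,\Delta'\rangle\ge\|\Delta'\|_F^2,\qquad\|\Delta\|_F^2=\|\Delta'\|_F^2+3L\tau^2\le4\|\Delta'\|_F^2 .
$$

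Every update thus lowers $\Phi$ by at least $\eta\mu^2/8$.

By Jacobi's identity for complementary minors, $\det\Gamma(\Theta)/(\det\Theta)^K$ is the determinant of the compression of $\overline{\Theta^{-1}}$ to $\mathcal L^\perp$. So (11) gives $\Phi\ge-LK\log(3L/\sigma^2)$ at every iterate. At the start, $\Phi(I)\le9K+L\mu\le10LK$. The number of updates is therefore

$$
O\big(L^2K^2\mu^{-2}\log(3L/\sigma^2)\big)=O\big(K^2\log(1/\sigma)\big).
$$

*Step 3: the final iterate.* At termination, $\|\Delta\|_F\le\mu$ and $\|I-C\|_F\le4L$. Equation (9) gives $\psi\le5L\mu$, and then (7) gives $J\le12L\mu$. At most $48L\mu$ of the $\kappa_i$ are therefore below $1/2$.

The range of $P$ is $R^{-1}\mathcal L^\perp$. For $Y=R^{-1}M$ with $M\in\mathcal L^\perp$, we have

$$
\|Y\|_F^2=\langle M,\widehat\Sigma M\rangle,\qquad\langle Y,CY\rangle=\langle M,\Sigma_\sigma M\rangle .
$$

Restricting $Y$ to the span of the eigenvectors with $\kappa_i\ge1/2$ proves assertion 2. □

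### 5.3 | From the Covariance to the Column Space

In the next lemma, $\mathcal U$ may be larger than the range of $\Sigma$. Section 6 needs this freedom.

**Lemma 5.2.** *Let $\mathcal U$ be a proper subspace containing the range of $\Sigma$, with $\nu(\mathcal U)\ge\nu_0$, and define $\gamma$ as in Section 3.2. On the event of Proposition 4.2,*

$$
x^{\mathsf T}\widehat\Sigma x\le2\sigma^2\gamma^{-2}\|x\|^2\quad\text{for all }x\perp\mathcal U .
$$

*Proof.* Let $\theta$ be the largest eigenvalue of the compression of $\widehat\Sigma$ to $\mathcal U^\perp$, and let $h$ be a corresponding unit eigenvector. There is a $\nu_0$-dimensional subspace of $\mathcal R$ on which $\|M^{\mathsf T}h\|\ge\gamma\|M\|_F$. Since $\nu_0>48L\mu$, it contains a nonzero $M$ to which assertion 2 applies. The columns of $M$ are orthogonal to $\mathcal U$, so

$$
\theta\gamma^2\|M\|_F^2\le\theta\|M^{\mathsf T}h\|^2\le\langle M,\widehat\Sigma M\rangle\le2\sigma^2\|M\|_F^2 .\qquad\square
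$$

**Lemma 5.3.** *Let $C$ and $\widehat C$ be positive semidefinite, and let $\lambda,\gamma\in(0,1]$. Suppose that the positive eigenvalues of $C$ are at least $\lambda$, that $C\preceq3L\widehat C$, and that $x^{\mathsf T}\widehat Cx\le2\sigma^2\gamma^{-2}\|x\|^2$ on $\ker C$. If*

$$
\sigma<\sigma_0:=\frac{\gamma^2\lambda}{6L},
$$

*then the spectral projector $\widehat\Pi$ of $\widehat C$ for the eigenvalues above $\sigma$ satisfies $\|\widehat\Pi-\Pi\|\le\sigma/\sqrt{\sigma_0}$. Here $\Pi$ projects onto the range of $C$.*

*Proof.* By the min–max principle, $\widehat C$ has $\operatorname{rank}C$ eigenvalues that are at least $\lambda/(3L)>\sigma$. Its remaining eigenvalues are at most $2\sigma^2/\gamma^2<\sigma$. So the projectors have equal rank. For a unit vector $x\in\ker\widehat\Pi$,

$$
\lambda\|\Pi x\|^2\le x^{\mathsf T}Cx\le6L\sigma^2/\gamma^2,
$$

which gives the bound. □

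### 5.4 | The Proof of the Main Theorem

We use the following dimension count.

> **(DC)** Consider a semialgebraic family of linear subspaces of a Euclidean space, described by $b$ real parameters. If every member has codimension greater than $b$, then their union has measure zero.

Indeed, the set of pairs consisting of a parameter and a point of its subspace has dimension below that of the ambient space. The same is then true of its projection.

*Proof of Theorem 3.2.* The matrix $X$ has a density on $\mathcal U^K$. Its column space is almost surely $\mathcal U$, since $K\ge\nu_0>L^2$.

*Uniqueness.* By Assumption 3.2, any other completion of rank at most $r$ has its columns in an $r$-dimensional space $\mathcal U'\ne\mathcal U$. In that case $X\in\mathcal U^K\cap(\mathcal L+\mathcal U'^K)$. The codimension of this subspace in $\mathcal U^K$ is

$$
\dim(\mathcal L+\mathcal U^K+\mathcal U'^K)-\dim(\mathcal L+\mathcal U'^K)\ge(s+rK+\nu_0)-(s+rK)=\nu_0 .
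$$

The space $\mathcal U'$ is described by at most $L^2$ parameters, so (DC) shows that this event has probability zero.

*Positivity of $\beta$.* Let $Y\in\mathcal L$ satisfy $QYQ'=0$. Then $QY=AX$ for some matrix $A$ with $A=QA\Pi$. Thus $X$ belongs to

$$
\{X'\in\mathcal U^K:AX'\in\mathcal L+\mathcal U^K\}.
$$

If $A\ne0$, then $A\mathcal U$ contains a vector outside $\mathcal U$, so this subspace has codimension at least $\nu_0$. By (DC), almost surely only $A=0$ is possible. Then $Y\in\mathcal L\cap\mathcal U^K=\{0\}$, and hence $\beta>0$.

*Exactness.* Let $\varepsilon<\varepsilon_0$ and $\sigma=\varepsilon^3$. With $\sigma_0$ as in Lemma 5.3, we have $\varepsilon<\sqrt{\sigma_0}$ and $\sigma<\sigma_0\le(2L)^{-1/2}$. Proposition 4.2 and Lemma 5.2 show that Lemma 5.3 applies to $C=\Sigma$ and $\widehat C=\widehat\Sigma$. It gives $\|\widehat\Pi-\Pi\|\le\varepsilon^2$. Since $\varepsilon<\beta/(5\sqrt L)$, Lemma 4.1 completes the proof. □

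## 6 | Identification and Data-Driven Simulation

This section proves Theorem 3.5. We express the trajectory as a linear image of a matrix with independent columns. The resulting constraints couple different columns, which Proposition 4.2 allows.

Condition (5) and the bound $|\Omega_c|\le(m+1)T$ give $T\ge mn+\nu_0$. In particular, $\mu\le K\le2T$.

### 6.1 | An Auxiliary Structure

Put $b(z)=\prod_j(1-\xi_j^kz^k)$. Then

$$
\widetilde N(z)=\frac{b(z)}{d(z)}N(z)=\sum_{j=0}^{\ell}\widetilde N_jz^j
$$

is a real polynomial matrix. The process $\widetilde w=\widetilde N(z)v$ has the same trajectory spaces as $w$, and its spectral density is $|b|^2$ times that of $w$. If $d=1$, the two processes coincide.

Otherwise, on the unit circle, $|b-1|\le2n\rho^k\le\delta/(6qT)$. On their common support $\mathcal B_T$, the two covariances thus have relative eigenvalues $x_i$ with $|x_i-1|\le\delta/(2qT)$. Their Kullback–Leibler divergence is

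$$
\tfrac12\sum_i(x_i-1-\log x_i)\le\tfrac12\sum_i(x_i-1)^2\le\delta^2 .
$$

By Pinsker's inequality, the laws of the two records differ by at most $\delta$ in total variation. It therefore suffices to prove (a) for $\widetilde w$, with probability at least $1-\delta$.

Index the block rows of an $L\times K$ matrix by $j=0,\dots,\ell$, and its columns by $t=1-\ell,\dots,T$. Define

$$
(\mathcal OY)(t)=\sum_{j=0}^\ell Y_{j,t-j},\qquad1\le t\le T .
$$

The *auxiliary structure* consists of all $Y$ for which $\mathcal OY$ agrees with the data on $\Omega$. Algorithm 3.1 is applied to this structure, whose linear part is $\mathcal L=\{Y:\mathcal OY=0\text{ on }\Omega\}$.

The matrix $X$ with blocks $X_{j,t}=\widetilde N_jv(t)$ satisfies $\mathcal OX=\widetilde w$. Its columns are independent and Gaussian, with a common covariance $\Sigma$, and $\operatorname{tr}\Sigma=\mathbb E\|\widetilde w(t)\|^2\le1/2$. Hence Proposition 4.2 applies.

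### 6.2 | The Margin and the Proof of Part (a)

Identify $h\in\mathbb R^L$ with the column polynomial $\sum_jh_jz^j$. Identify a sequence $a$ supported in $[1,T]$ with the row $\sum_ta(t)^{\mathsf T}z^{-t}$. Norms of polynomials are Euclidean norms of their coefficients. The adjoint of $\mathcal O$ is given by $(\mathcal O^*a)_{j,t}=a(t+j)$, so

$$
\|\mathcal O^*a\|_F^2=(\ell+1)\|a\|^2,\qquad\|(\mathcal O^*a)^{\mathsf T}h\|=\|a(z)h(z)\|.\tag{12}
$$

Call $a$ an *annihilator* if $a(z)N(z)=0$. For sequences supported in $[1,D]$, this is equivalent to $a\perp\mathcal B_D$, and likewise for $[1,T]$.

Choose a nonzero $m\times m$ minor $\varphi$ of the input rows of $N$. For each output $c$, Cramer's rule gives a polynomial row $a_c$ of degree at most $mn$ with $a_cN=0$. It involves only the inputs and $c$, and its $c$-th entry is $\varphi$. Rescale $\varphi$ and all $a_c$ by a common factor, so that the absolute values of the coefficients of each $a_c$ sum to at most one.

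Every annihilator $a$, with entries $a^{(c)}$, satisfies

$$
\varphi\,a=\sum_{c>m}a^{(c)}a_c.\tag{13}
$$

This holds because the difference of the two sides annihilates $N$ and involves only inputs.

Let $\mathcal U=\{h\in\mathbb R^L:a_ch=0\text{ for all }c\}$. This proper subspace contains the range of $\Sigma$. Put

$$
\gamma_0=\min_{h\perp\mathcal U,\ \|h\|=1}\ \max_c\|a_ch\|\in(0,1].
$$

Fix a unit vector $h\perp\mathcal U$, and choose $c$ with $\|a_ch\|\ge\gamma_0$. Consider the sequences $a=fa_c$, where

$$
f\in\operatorname{span}\{z^{-j}:mn<j\le T\}.
$$

They form a space of dimension $T-mn$. By (5), at most $T-mn-\nu_0$ samples of the inputs and of $c$ are missing. So the sequences supported in $\Omega$ form a subspace of dimension at least $\nu_0$. For each of them, $\mathcal O^*a\in\mathcal R$.

The Mahler measure $\mathfrak m$ is multiplicative and satisfies $\mathfrak m(g)\le\|g\|\le2^{\deg g}\mathfrak m(g)$ for scalar polynomials $g$. Apply this to $z^Tf$ and $a_ch$, whose degrees sum to at most $K$. Since $\|fa_c\|\le\|f\|$, we obtain

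$$
\|ah\|\ge2^{-K}\|f\|\,\|a_ch\|\ge2^{-K}\gamma_0\|a\| .
$$

By (12), it follows that $\nu(\mathcal U)\ge\nu_0$ and $\gamma\ge2^{-K}\gamma_0/\sqrt{\ell+1}$.

Now define $qD\times qD$ matrices by their quadratic forms on sequences supported in $[1,D]$:

$$
a^{\mathsf T}C_Da=\langle\mathcal O^*a,\Sigma\,\mathcal O^*a\rangle,\qquad a^{\mathsf T}\widehat C_Da=\langle\mathcal O^*a,\widehat\Sigma\,\mathcal O^*a\rangle .
$$

The projector $\widehat\Pi$ in Theorem 3.5 is the spectral projector of $\widehat C_D$ for the eigenvalues above $\sigma$.

The matrix $C_D$ is the covariance of a window of $\widetilde w$, so its range is $\mathcal B_D$. Proposition 4.2 gives $C_D\preceq3L\widehat C_D$. If $a\perp\mathcal B_D$, then (13) shows that $ah=0$ for all $h\in\mathcal U$. The columns of $\mathcal O^*a$ are therefore orthogonal to $\mathcal U$, and Lemma 5.2 gives

$$
a^{\mathsf T}\widehat C_Da\le2\sigma^2\gamma_1^{-2}\|a\|^2,\qquad\gamma_1=\frac{2^{-K}\gamma_0}{\ell+1}.
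$$

Let $\lambda$ be the minimum of $1$ and the smallest positive eigenvalue of $C_D$. Lemma 5.3 proves (a), with

$$
\sigma_1=\frac{4^{-\ell}\gamma_0^2\lambda}{6L(\ell+1)^2}.\qquad\square
$$

### 6.3 | The Proof of Part (b)

By (a), $\|\widehat\Pi-\Pi\|\le\varepsilon^2$ for small $\varepsilon$. In view of Lemma 4.1, it remains to show that almost surely $\mathcal H_D(w)$ has column space $\mathcal B_D$ and satisfies (3) with $\beta>0$. Here we use the original record $w$, which has a density on $\mathcal B_T$.

Let $\mathcal T=\operatorname{span}\{z^{-t}:0\le t\le T-D\}$. For any fixed subspace $\mathcal T'\subset\mathcal T$ of dimension greater than $qD$, the following holds almost surely:

> $(\ast)$ If $a'$ is supported in $[1,D]$ and $\langle fa',w\rangle=0$ for all $f\in\mathcal T'$, then $a'$ is an annihilator.

Indeed, if $a'N\ne0$, then $fa'N\ne0$ for all $f\ne0$. The equations then impose $\dim\mathcal T'$ independent conditions on $\mathcal B_T$. Since $a'$ has only $qD$ parameters, (DC) applies.

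We use $(\ast)$ for finitely many fixed subspaces, each of dimension at least $\nu_0-D>qD$. Taking $\mathcal T'=\mathcal T$ shows that $\mathcal H_D(w)$ has column space $\mathcal B_D$.

Suppose that $e=0$ on $\Omega$ and $Q\mathcal H_D(e)Q'=0$. Then $Q\mathcal H_D(e)=A\mathcal H_D(w)$ for some $A$. For every $a\perp\mathcal B_D$, the vector $a'=A^{\mathsf T}a$ satisfies

$$
\langle fa,e\rangle=\langle fa',w\rangle\quad\text{for all }f\in\mathcal T .
$$

By $(\ast)$, if the left side vanishes on $\mathcal T'$, then it vanishes on all of $\mathcal T$. We use this fact twice.

First take $a=z^{-j}a_c$ with $mn<j\le D$, and let $\mathcal T'$ consist of the $f\in\mathcal T$ for which $fa$ is supported in $\Omega$. By (5), its dimension is at least $\nu_0-D$. On $\mathcal T'$ we have $\langle fa,e\rangle=0$. We conclude that

$$
\langle z^{-j}a_c,e\rangle=0\quad\text{for all outputs }c\text{ and all }mn<j\le T.\tag{14}
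$$

Next take any $a\perp\mathcal B_D$, and let $\mathcal T'=\varphi\cdot\operatorname{span}\{z^{-t}:mn\le t\le T-D\}$. Equations (13) and (14) give $\langle fa,e\rangle=0$ on $\mathcal T'$, and hence on $\mathcal T$.

Therefore $Q\mathcal H_D(e)=0$, and Assumption 3.2 gives $e=0$. This proves $\beta>0$.

For the mosaic matrix, suppose that

$$
Q\,[\mathcal H_D(e)\ \ \mathcal H_D(e_{\rm s})]=A\,[\mathcal H_D(w)\ \ \mathcal H_D(w_{\rm s})],
$$

where $e$ and $e_{\rm s}$ vanish on the known samples. The argument above, applied to the first block, gives $A\mathcal H_D(w)=0$. So $A$ vanishes on $\mathcal B_D$, and the whole right side is zero. Assumption 3.2 gives $e=e_{\rm s}=0$, and Lemma 4.1 applies again. □

## 7 | Conclusion

For wide matrices with independent, identically distributed Gaussian columns, exact recovery by a block-scaled nuclear norm does not require complete columns. Uniqueness with a margin of order $L^3\log(LK)$ is enough for any affine structure, and the scaling can be computed from the incomplete data. For single-output systems observed along stationary Gaussian trajectories with rational spectrum, the same method works on every fixed pattern that exceeds the counting bound by a term polylogarithmic in the record length.

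The results are stated in exact arithmetic, and we have not tested the iteration numerically. The admissible scaling parameter can be very small, which is inexpensive in iterations but may require high precision. We do not know whether the power $L^3$ can be lowered far enough to reach square matrices. It also remains open which deterministic excitation conditions could replace the Gaussian model.
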